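# A DRIFT TOLERANCE OF π FOR UNSYNCHRONIZED PROXIMAL CENTERS IN SEQUENCE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized self-play reaches an exact equilibrium of a zero-sum game by letting a proximal center follow the iterate. Its analysis gives both players the same schedule of center speeds. We give each player its own schedule and ask how far the two may disagree. The relevant quantity is the *drift*, the largest difference between the players' summed speeds over an interval of time. On the Euclidean sequence-form carrier, the admissible drift is governed by universal constants. For hard resets with accurate inner solves, a lead of one reset preserves linear last-iterate convergence in every game, while a lead of two can destroy convergence on matching pennies. For slowly moving centers the constant is $\pi$. Drift below $\pi$ gives local linear convergence in every game at every proximal weight, and global linear convergence once the weight is large. Above $\pi$, at large weight, every game with a rotational mode has a nonconvergent run whose two schedules are arbitrarily slow and nearly equal. Arbitrary drift is harmless when the resolvent contracts by a factor below $1/\sqrt2$, and this constant is also sharp. No result assumes a unique or interior equilibrium.

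## 1 INTRODUCTION

Many last-iterate solvers for two-player zero-sum games pull each player toward a reference strategy and then update that reference (Sokota et al., 2023; Abe et al., 2024). Anonymous (2026) places the Euclidean versions of these methods in one family, indexed by the speed $\beta_t$ at which the reference, or *center*, moves. Every schedule that stays below an explicit cap and has infinite sum converges to an exact equilibrium.

The schedule in that theorem may be very irregular, but both players must use it. Yet the center consists of two strategies, one held by each player, and nothing in the update forces them to move together. We ask whether two schedules that each converge when shared also converge against each other, and how much disagreement they can bear.

A perturbation argument suggests very little. The restoring force toward equilibrium weakens as the game becomes ill-conditioned or the proximal weight $\tau$ grows, so a tolerance obtained in that way tends to zero. The true tolerance does not. In a zero-sum game, the error caused by one player moving early is a multiple of a single payoff function, and it is largely repaid when the other player catches up. What remains is a resonance of the same order as the restoring force. The game's constants cancel when the two are compared.

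Our contributions:

- We prove global linear convergence in every game for drift below one, with an explicit window and rate. For hard resets, drift one is also allowed and drift two is not (Theorems 4.3 and 4.4).
- We determine the limiting tolerance of slow centers. As $\tau\to\infty$, the largest drift compatible with global convergence tends to $\pi$ in every game with a rotational mode, and to infinity in every other game (Theorem 5.4). Locally, drift below $\pi$ suffices at every $\tau$ (Theorem 5.2).
- We give a sharp condition under which no coordination is needed (Theorem 6.1).

## 2 Related Work

The iteration, its tracking error and the shared-schedule theory come from Anonymous (2026). With exact inner solves, our dynamics are a two-block coordinate version of the relaxed proximal point method. Coordinate fixed-point iterations converge under random activation (Combettes & Pesquet, 2015), and under arbitrary activation for block maximum-norm contractions (Bertsekas & Tsitsiklis, 1989). The positive half of Theorem 6.1 adapts the latter argument. Closest among deterministic Euclidean results is Chow et al. (2017). Their cyclic sweeps converge with steps $k^{-1/2}$, or with a fixed step limited by a quasi-strong monotonicity modulus. Theorem 4.3 allows full steps, irregular orders and nonunique solutions, and its bound on the drift involves no modulus.

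Our energy uses the saddle envelope of Attouch & Wets (1983), on which the proximal point method is gradient descent–ascent (Grimmer et al., 2023). Adding a multiple of the payoff to the squared distance is the device behind the conserved energy of alternating play (Bailey et al., 2020). Here the multiplier is the running lead of one player. The instability is an instance of classical parametric resonance (Landau & Lifshitz, 1976, §27). Periodically varying *payoffs* are known to destabilize learning (Feng et al., 2023; Fujimoto et al., 2024), whereas our game is fixed. We know of no earlier sharp drift threshold.

## 3 Preliminaries

**Games and the proximal step.** The strategy sets $X,Y$ are treeplexes, each a polytope of the form $\{x\ge0:Ex=e\}$. Put $Z=X\times Y$ and $F(x,y)=(-Ay,A^\top x)$, with $L=\|A\|_2$. Subscripts $x,y$ denote the players' blocks. The equilibrium set is $Z^\star=X^\star\times Y^\star$. The first player's loss relative to the value of the game is $\ell(x,y)=\mathrm{val}-x^\top Ay$. The inner step is

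$$G_\mu(z)=\Pi_Z\Big[\frac{z+\eta\tau\mu-\eta F(z)}{1+\eta\tau}\Big],\qquad \eta(L^2-\tau^2)<2\tau .$$

We use the following facts (Anonymous, 2026, Lemmas 4.1–4.3).

- The map $G_\mu$ contracts by $\rho_{\rm in}=\sqrt{1+\eta^2L^2}/(1+\eta\tau)<1$. Its fixed point is the resolvent $J(\mu)=(I+\tau^{-1}(F+N_Z))^{-1}(\mu)$.
- Both $J$ and $R=I-J$ are nonexpansive, and $R$ vanishes exactly on $Z^\star$.
- There is $\gamma$, depending only on the game, with $\operatorname{dist}(z,Z^\star)\le\gamma\operatorname{dist}(0,F(z)+N_Z(z))$ on $Z$.

At $z=J(\mu)$ we have $\tau R(\mu)=F(z)+n$ with $n\in N_Z(z)$. Writing $a(\mu)=\operatorname{dist}(\mu,Z^\star)$, we obtain

$$\|R(\mu)\|\le a(\mu)\le\Gamma\|R(\mu)\|,\qquad \Gamma=1+\gamma\tau. \tag{1}$$

**Two schedules and their drift.** A round consists of $m\ge1$ inner steps followed by a center update:

$$z_{k+1}=G_{\mu_k}^{\,m}(z_k),\qquad \mu_{k+1}=\mu_k+B_k(z_{k+1}-\mu_k),\qquad B_k=\operatorname{diag}(p_kI,\,q_kI). \tag{2}$$

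The speeds $p_k,q_k$ lie in $[0,b]$, where $b\le1$ is the *cap*. *Hard resets* are speeds in $\{0,1\}$. The case $m=1$, $p_k=q_k$ is the shared-schedule iteration. The *mass* and the *drift* are

$$t_k=\sum_{i<k}\frac{p_i+q_i}{2},\qquad\qquad \sup_{j\le k}\Big|\sum_{i=j}^{k}(p_i-q_i)\Big| .$$

When the drift is at most $\Delta$, we choose $D_0$ so that the *lead* $D_k=D_0+\sum_{i<k}(p_i-q_i)$ stays in $[-\Delta/2,\Delta/2]$.

Let $a_k=a(\mu_k)$, $e_k=\|z_k-J(\mu_k)\|$, $\beta_k=\max(p_k,q_k)$ and $\rho=\rho_{\rm in}^m$. The triangle inequality gives

$$\|\mu_{k+1}-\mu_k\|\le\beta_k(\rho e_k+a_k),\qquad e_{k+1}\le\rho e_k+\|\mu_{k+1}-\mu_k\|. \tag{3}$$

We say that (2) *converges linearly* if $a_k+e_k\le Ce^{-ct_k}(a_0+e_0)$ for constants $C,c>0$ independent of the schedules and the start. The saddle gap $\mathrm{NashConv}(z_k)$ then obeys a bound of the same form. If $t_k\to\infty$, then (3) shows that $z_k$ converges to a point of $Z^\star$.

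**Rotational modes.** Every solvable linear program has a strictly complementary primal–dual solution (Goldman & Tucker, 1956). For the sequence-form program (von Stengel, 1996), this gives an equilibrium $\bar z$ with $F_x(\bar z)=E^\top\xi+\varsigma$, where $\varsigma\ge0$ is positive exactly off the support of $\bar x$. The same holds for $\bar y$. Fix such a $\bar z$.

Let $V=V_x\times V_y$ be the direction space of the smallest face of $Z$ containing $\bar z$. Let $P$ be the orthogonal projector onto $V$, and put $Q=I-P$, $F_0=PFP$ and $K=V\cap\ker F_0$.

**Lemma 3.1 (The optimal face).**

(a) *We have $PF(\bar z)=0$. There is $c_0>0$ such that, for $z\in Z$ and $n\in N_Z(z)$,*
$$\langle F_x(\bar z),x-\bar x\rangle\ge c_0\|Q(x-\bar x)\|,\qquad \langle n_x,x-\bar x\rangle\ge c_0\|Pn_x\|,$$
*and likewise for $y$.*

(b) *For $z$ and $\mu$ near $\bar z$, in coordinates centered at $\bar z$,*
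$$G_\mu(z)=\frac{P(z+\eta\tau\mu-\eta Fz)}{1+\eta\tau},\qquad J(\mu)=(I+F_0/\tau)^{-1}P\mu .$$

(c) *We have $Z^\star\subseteq\bar z+K$, and the two sets coincide near $\bar z$.*

A singular value decomposition splits $V$ into $K$ and orthogonal planes, the *rotational modes*. Each plane has one coordinate $u$ for the first player and one coordinate $v$ for the second, with $F_0(u,v)=\lambda(v,-u)$ and $\lambda>0$. Put $\nu=\lambda/\tau=\tan\alpha$. Near $\bar z$, the resolvent multiplies $u+iv$ by $e^{i\alpha}\cos\alpha$. Matching pennies has one mode, with $\lambda=2$.

## 4 Unit Drift

This section gives a guarantee for every game and every proximal weight (proofs in Appendix A). The distance to $Z^\star$ can increase when one center moves alone. We correct it with the saddle envelope

$$\Phi(\mu)=\tau^{-1}\ell(J(\mu))+\tfrac12\|R_x(\mu)\|^2-\tfrac12\|R_y(\mu)\|^2 .$$

**Lemma 4.1 (Envelope identities).** *Write $R=R(\mu)$, $z=(x,y)=J(\mu)$ and $\tau R=F(z)+n$.*

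(a) *For every $z'=(x',y')\in Z^\star$,*
$$\langle R_x,\mu_x-x'\rangle=\Phi+\tfrac12\|R\|^2+\frac{\sigma_x}{\tau},\qquad \langle R_y,\mu_y-y'\rangle=-\Phi+\tfrac12\|R\|^2+\frac{\sigma_y}{\tau}. \tag{4}$$
*The slacks $\sigma_x=\langle n_x,x-x'\rangle-\ell(x',y)$ and $\sigma_y=\langle n_y,y-y'\rangle+\ell(x,y')$ are nonnegative and affine in $z'$. In particular, $|\Phi|\le\min\{\|R\|a,\ a^2/2\}$.*

(b) *We have $\nabla\Phi=(R_x,-R_y)$. If $\mu^+=\mu-(pR_x,qR_y)$ with $p,q\in[0,1]$, then*
$$-p\|R_x\|^2+\tfrac q2\|R_y\|^2\ \le\ \Phi(\mu^+)-\Phi(\mu)\ \le\ -\tfrac p2\|R_x\|^2+q\|R_y\|^2. \tag{5}$$

The two signs of $\Phi$ in (4) show that unequal speeds add $-(p-q)\Phi$ to the change in $a^2/2$. The lead changes by $p-q$, so this term cancels in the energy

$$H(\mu,D)=\tfrac12a(\mu)^2+D\,\Phi(\mu).$$

**Proposition 4.2 (Energy decrease).** *Let $D^+=D+p-q$, and suppose $|D|,|D^+|\le\Delta/2$ with $\Delta\le1$. Then*
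$$H(\mu^+,D^+)\le H(\mu,D)-\tfrac14(1-\Delta)\max(p,q)\,\|R\|^2 .$$

**Theorem 4.3 (Linear convergence under unit drift).** *Assume one of the following.*

1. *The drift is at most $\Delta<1$. Put $\kappa=(1-\Delta)/(8\Gamma^2)$.*
2. *The speeds are hard resets and the drift is at most $1$. Put $\kappa=1/(32\Gamma^3)$.*

*If $b\,(9\rho/\kappa+\kappa/2)\le1-\rho$, then from every start*
$$a_k+e_k\le(4a_0/\kappa+e_0)\,e^{-\kappa t_k/2}.$$

For $m=1$ the condition is a cap on the speeds. For $b=1$ it holds once $\rho_{\rm in}^m\le\kappa/10$. The game thus affects the required inner accuracy and the rate, but not the bound on the drift. Case 2 covers alternating resets with simultaneous resets inserted anywhere, and its constant cannot be raised.

**Theorem 4.4 (A lead of two resets).** *On matching pennies with $\tau=2+2\sqrt2$, for every $\eta>0$ and all large $m$, there are a start and hard-reset schedules of drift $2$ and infinite mass for which $\mathrm{NashConv}(z_k)\not\to0$.*

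The unstable pattern has ten rounds. The first player resets twice alone, both reset three times, the second player resets twice alone, and both reset three times.

## 5 The Threshold π

Slow centers tolerate more (proofs in Appendix B). As $b\to0$, the center follows the *flow*

$$\dot\mu=-\Omega R(\mu),\qquad \Omega=\operatorname{diag}(\omega_xI,\omega_yI),\qquad \omega_x=1+\tfrac12\dot D,\quad\omega_y=1-\tfrac12\dot D. \tag{6}$$

A flow has drift at most $\Delta$ if $D$ is $2$-Lipschitz and $|D|\le\Delta/2$. Flows starting in $Z$ stay in $Z$. A pair of schedules defines a flow by linear interpolation of $D(t_k)=D_k$, extended by a constant if the total mass is finite.

**Lemma 5.1 (From the flow to the iteration).**

(a) *For each $T$ there is $C$, independent of the schedules, such that the flow from $\mu_0$ satisfies, whenever $t_k\le T$,*
$$\|\mu_k-\mu(t_k)\|\le Cb(a_0+e_0),\qquad e_k\le\rho^ke_0+Cb(a_0+e_0).$$

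(b) *Suppose there is $C_0$ such that every flow in $Z$ of drift at most $\Delta$ satisfies*
$$\int_0^\infty a(\mu(t))^2\,dt\le C_0\,a(\mu(0))^2. \tag{7}$$
*Then, for a small enough cap, (2) converges linearly under drift at most $\Delta$. If (7) is assumed only for starts near $\bar z$, the conclusion holds for $z_0,\mu_0$ near $\bar z$.*

One mode shows where $\pi$ comes from. Write the residual on that mode as a complex number $R=|R|e^{i\varphi}$. Near $\bar z$, equation (6) becomes

$$\dot R=ie^{i\alpha}\sin\alpha\,\big(R+\tfrac12\dot D\,\overline R\big), \tag{8}$$

and hence

$$\frac{d}{dt}\log|R|=\nu\Big(\tfrac12\sin2\varphi\;\dot D-\dot\varphi\Big),\qquad \dot\varphi=\sin\alpha\cos\alpha+\tfrac12\sin\alpha\cos(2\varphi-\alpha)\,\dot D. \tag{9}$$

A half-turn lowers $\log|R|$ by $\nu\pi$. Raising the lead by $\Delta$ near $\varphi=\pi/4$ and lowering it near $3\pi/4$ adds about $\nu\Delta$. The factor $\nu$ is common to both effects. The next theorem shows that no use of the lead does better, including those that turn $\varphi$ backward.

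**Theorem 5.2 (Local convergence below π).** *For every game, every admissible $(\eta,\tau,m)$ and every $\Delta<\pi$, there is a cap under which (2) converges linearly from all starts near $\bar z$, for all schedules of drift at most $\Delta$.*

Globally the resolvent moves between faces of the treeplex, and there is no fixed decomposition into modes. The slacks in (4) compensate for this. They force the trajectory to behave on average like the linear flow on the optimal face.

**Proposition 5.3 (Global flow estimate).** *Fix a game and a number $\Delta<\pi$. If $F_0=0$, any finite $\Delta$ is allowed. For all large $\tau$, every flow in $Z$ of drift at most $\Delta$ satisfies (7) with $C_0=\tau\Gamma^2$.*

Fix the game, $\eta$ and $m$. Define the *tolerance* $\Delta^\star(\tau)$ as the supremum of those $\Delta$ for which some cap guarantees $\mathrm{NashConv}(z_k)\to0$, from every start and for all schedules of infinite mass and drift at most $\Delta$. Theorem 4.3 gives $\Delta^\star(\tau)\ge1$ at every admissible $\tau$.

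**Theorem 5.4 (The tolerance tends to π).** *In every sequence-form game,*
$$\lim_{\tau\to\infty}\Delta^\star(\tau)=\begin{cases}\pi,&F_0\ne0,\\ \infty,&F_0=0.\end{cases}$$
*More precisely:*

1. *If $\Delta$ is below this limit, then for each large $\tau$ there is a cap under which (2) converges linearly from every start, for all schedules of drift at most $\Delta$.*
2. *If $F_0\ne0$ and $\Delta>\pi$, then for each large $\tau$ there are arbitrarily small $h>0$ with the following property. Some start and some schedules of drift at most $\Delta$, with all speeds in $[(1-C/\tau)h,(1+C/\tau)h]$, give $\mathrm{NashConv}(z_k)\not\to0$. Here $C$ depends only on the game and $\Delta$.*

In part 2, either schedule would converge linearly if both players used it. The failure is caused entirely by their small disagreement.

## 6 Unbounded Drift

The negative half of Theorem 5.4 requires some lower bound on $\tau$, because a strongly contracting resolvent tolerates any drift (proof in Appendix C). Let $\rho_J$ be the smallest constant with $a(J(\mu))\le\rho_J\,a(\mu)$ on $Z$. It is at most $\gamma\tau/\sqrt{1+\gamma^2\tau^2}$ (Anonymous, 2026, Lemma 4.3), so $\gamma\tau<1$ implies $\rho_J<1/\sqrt2$.

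**Theorem 6.1 (No coordination).** *Suppose $\rho(1+b)<1$ and*
$$\rho_J+\frac{b\rho}{1-\rho-b\rho}<\frac1{\sqrt2}.$$
*Then $\mathrm{NashConv}(z_k)\to0$ whenever $\sum p_k=\sum q_k=\infty$.*

*The constant is sharp. On matching pennies with any $\tau>2$, we have $\rho_J=\tau/\sqrt{\tau^2+4}$, and for all large $m$ some run with $\sum p_k=\sum q_k=\infty$ has $\mathrm{NashConv}(z_k)\not\to0$.*

## 7 Conclusion

Moving centers do not need a shared schedule, and the disagreement they tolerate does not vanish with the conditioning of the game. For hard resets the universal tolerance is exactly one reset. For slow centers it is exactly $\pi$ locally, and it tends to $\pi$ globally as the proximal weight grows.

One gap remains. At intermediate weights we prove global convergence of slow centers only for drift below one, and we do not know whether $\pi$ holds globally there. The caps in Section 5 and the required size of $\tau$ depend on the game and are not explicit. All results concern the Euclidean carrier.

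## A Proofs for Sections 3 and 4

### Proof of Lemma 3.1 (the optimal face)

(a) The space $V_x$ consists of the vectors in $\ker E$ that vanish off the support of $\bar x$. Hence $PF_x(\bar z)=0$. For $x\in X$,
$$\langle F_x(\bar z),x-\bar x\rangle=\sum_i\varsigma_i|x_i-\bar x_i|.$$
The right side is a seminorm of $x-\bar x\in\ker E$ whose null space is $V_x$. This gives the first inequality. For small $c_0$, the ball of radius $c_0$ about $\bar x$ in $\bar x+V_x$ lies in $X$. Testing $n_x\in N_X(x)$ against that ball gives the second.

(b) The cone $N_Z(\bar z)$ spans $V^\perp$ and contains $-F(\bar z)$ in its relative interior. It is also the normal cone at nearby points of the face. So for $\theta>0$ and $w$ near $\bar z-\theta F(\bar z)$, we have $\Pi_Z(w)=\bar z+P(w-\bar z)$. Taking $\theta=\eta/(1+\eta\tau)$ gives the formula for $G_\mu$. The stated value of $J(\mu)$ is its fixed point.

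(c) For $z\in Z^\star$ take $n=-F(z)$. Skewness gives $\langle F(\bar z)+n,z-\bar z\rangle=0$. By (a), $Q(z-\bar z)=0$ and $Pn=0$, so $z-\bar z\in K$. Conversely, by (b), points of $\bar z+K$ near $\bar z$ are fixed by $J$. ∎

### Proof of Lemma 4.1 (envelope identities)

(a) Since $\mu_x=x+R_x$,
$$\langle R_x,\mu_x-x'\rangle=\|R_x\|^2+\tau^{-1}\big(\ell(z)-\ell(x',y)+\langle n_x,x-x'\rangle\big).$$
This is the first identity, and the second is symmetric. The slacks are nonnegative because $n\in N_Z(z)$ and $\ell(x',y)\le0\le\ell(x,y')$. Choosing $z'$ nearest to $\mu$ gives $|\Phi|\le\|R\|a-\frac12\|R\|^2$, which implies both bounds.

(b) Take another center $\tilde\mu$, with resolvent $(\tilde x,\tilde y)$ and residual $\tilde R$. The normal-cone inequalities give
$$\ell(\tilde x,y)-\ell(x,y)\ge\tau\langle R_x,\tilde x-x\rangle,\qquad \ell(\tilde x,\tilde y)-\ell(\tilde x,y)\ge\tau\langle\tilde R_y,y-\tilde y\rangle .$$
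Add them and substitute $J=I-R$ to get
$$\Phi(\tilde\mu)-\Phi(\mu)\ge\langle R_x,\tilde\mu_x-\mu_x\rangle-\langle\tilde R_y,\tilde\mu_y-\mu_y\rangle+\tfrac12\|\tilde R-R\|^2 .$$
Exchanging the two centers gives a matching upper bound. Since $R$ is Lipschitz, the two bounds prove the gradient formula.

For $\tilde\mu=\mu^+$, the lower bound is at least
$$-p\|R_x\|^2+q\|R_y\|^2+q\langle\tilde R_y-R_y,R_y\rangle+\tfrac12\|\tilde R_y-R_y\|^2\ \ge\ -p\|R_x\|^2+q(1-\tfrac q2)\|R_y\|^2 .$$
This proves the left half of (5). The exchanged inequality gives the right half in the same way. ∎

### Proof of Proposition 4.2 (energy decrease)

Expand the squared distance from $\mu^+$ to the equilibrium nearest to $\mu$. By (4),
$$\tfrac12a(\mu^+)^2\le\tfrac12a(\mu)^2-(p-q)\Phi-\tfrac{p+q}2\|R\|^2+\tfrac{p^2}2\|R_x\|^2+\tfrac{q^2}2\|R_y\|^2. \tag{10}$$
The term $D\Phi$ changes by $(p-q)\Phi+D^+(\Phi(\mu^+)-\Phi(\mu))$. By symmetry between the players, assume $D^+\ge0$. The right half of (5) then gives
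$$2\big(H(\mu,D)-H(\mu^+,D^+)\big)\ge c_x\|R_x\|^2+c_y\|R_y\|^2, \tag{11}$$
where
$$\begin{aligned}c_x&=p(1-p)+q+pD^+=p(1+D)+q(1-p),\\ c_y&=p+q(1-q)-2qD^+=q(1-2D)+p(1-p)+(p-q)^2.\end{aligned}$$
The two forms of $c_x$ give $c_x\ge q$ and $c_x\ge p/2$. The second form of $c_y$ gives $c_y\ge(1-\Delta)q$. When $p\ge q$, the first gives $c_y\ge p-q\Delta\ge(1-\Delta)p$. Thus both coefficients are at least $\frac12(1-\Delta)\max(p,q)$. ∎

### Proof of Theorem 4.3 (unit drift)

*Exact steps.* Put $\tilde H=H$ in case 1 and $\tilde H=H+a^2/(16\Gamma)$ in case 2. In both cases $a^2/4\le\tilde H\le a^2$. We claim that the step $(\mu,D)\mapsto(\mu^+,D^+)$ lowers $\tilde H$ by at least $2\kappa\max(p,q)\,a^2$.

In case 1 this follows from Proposition 4.2 and (1). In case 2, take $D\in\{-\frac12,\frac12\}$. An idle round changes nothing, and there are two other kinds of round.

- If only the first player resets, then $c_x=\frac12$ and $c_y=1$ in (11), so $H$ falls by at least $\|R\|^2/4$. By (10), $a^2$ rises by at most $2|\Phi|\le2\Gamma\|R\|^2$. Hence $\tilde H$ falls by at least $\|R\|^2/8$. A reset by the second player alone is symmetric.
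- If both reset, $H$ does not rise, and $a^2$ falls by at least $\|R\|^2$ by (10). Hence $\tilde H$ falls by at least $\|R\|^2/(16\Gamma)$.

The claim now follows from (1).

*Tracking.* Let $N=2\sqrt{\tilde H}$, so that $a\le N\le2a$. An exact step multiplies $N$ by at most $1-\kappa\max(p,q)$. Since $\|\nabla_\mu\tilde H\|\le2a$, the function $N$ is $4$-Lipschitz in $\mu$. The true update differs from the exact one by at most $\beta_k\rho e_k$. With $N_k=N(\mu_k,D_k)$, this and (3) give
$$N_{k+1}\le(1-\kappa\beta_k)N_k+4\beta_k\rho e_k,\qquad e_{k+1}\le\rho(1+\beta_k)e_k+\beta_kN_k .$$
The window condition implies $\rho+\beta_k\rho(1+8/\kappa)\le1-\kappa\beta_k/2$. Therefore $N_k+\frac\kappa2e_k$ contracts by the factor $1-\kappa\beta_k/2$ in round $k$. Since $\sum_{i<k}\beta_i\ge t_k$, the bound follows. ∎

### From instability to nonconvergence

**Lemma A.1.** *Let $M_0,M_1$ be linear maps of a finite-dimensional space. Suppose $M_0$ is invertible with spectral radius below one, and $M_1$ has spectral radius above one. Then for every $\varepsilon>0$, some orbit under a sequence of these maps has norm $O(\varepsilon)$ at all times and norm at least $\varepsilon$ infinitely often.*

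*Proof.* The vectors with bounded $M_1$-orbit form a proper subspace $U$. If $w\notin U$, then $M_0^jw\notin U$ for infinitely many $j$. Indeed, by invertibility and the Cayley–Hamilton theorem, $w$ lies in the span of every tail of that sequence.

Start outside $U$ with norm below $\varepsilon$. Apply $M_1$ until the norm reaches $\varepsilon$. Then apply $M_0$ until the vector is outside $U$ with norm below $\varepsilon$, and repeat. The norm stays $O(\varepsilon)$ because the powers of $M_0$ are bounded. ∎

We apply the lemma to blocks of rounds acting on one rotational mode. For small $\varepsilon$, Lemma 3.1(b) makes the orbit a true run of (2). On a mode the only equilibrium is $\bar z$. If the gap tended to zero, we would have $z_k\to\bar z$. When both schedules have infinite sum, this forces $\mu_k\to\bar z$, a contradiction.

### Proof of Theorem 4.4 (a lead of two resets)

Here $\alpha=\pi/8$. Write $c=\cos\alpha$ and $s=\sin\alpha$, and let $O_\theta$ denote rotation by $\theta$. With exact inner solves, a simultaneous reset is $J=cO_\alpha$. A reset by the first player alone is
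$$T_x=\begin{pmatrix}c^2&-sc\\0&1\end{pmatrix},\qquad\text{so}\qquad T_x^2=\begin{pmatrix}c^4&-sc(1+c^2)\\0&1\end{pmatrix}.$$
A reset by the second player alone is $T_y=O_{\pi/2}T_xO_{-\pi/2}$. Since $3\alpha-\pi/2=-\alpha$, the ten-round pattern acts by
$$J^3T_y^2J^3T_x^2=-\big(c^3O_{-\alpha}T_x^2\big)^2 .$$
The matrix $O_{-\alpha}T_x^2$ has trace $c\,(c^4+s^2(1+c^2)+1)=2c$ and determinant $c^4$. Its eigenvalues are $c(1\pm s)$. The pattern therefore has spectral radius $(c^4(1+s))^2$, and
$$c^4(1+s)>0.728\times1.382>1 .$$

Let $M_1$ be this pattern and $M_0$ one simultaneous reset, both with $m$ inner steps per round. Both end with $z=\mu$, so they act on the plane of such states. As $m\to\infty$ they converge to the exact maps. Lemma A.1 thus applies for large $m$. Each block returns the lead to its initial value, so the concatenation has drift $2$. ∎

## B Proofs for Section 5

### Proof of Lemma 5.1 (from the flow to the iteration)

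(a) Put $\varepsilon_0=a_0+e_0$ and $h_k=t_{k+1}-t_k$, so that $h_k\le b$ and $\beta_k\le2h_k$. By (3), $a_k+e_k$ grows by a factor of at most $1+4h_k$ per round. It is therefore at most $e^{4T}\varepsilon_0$ while $t_k\le T$.

Using (3) again gives $e_{k+1}\le\rho e_k+Cb\varepsilon_0$. This proves the bound on $e_k$, and it shows that $\sum h_ke_k\le Cb\varepsilon_0$ over the horizon.

Finally, $\mu_{k+1}=\mu_k-B_kR(\mu_k)+O(h_ke_k)$. This is a perturbed Euler step for (6), since $\Omega=B_k/h_k$ on $(t_k,t_{k+1})$. The flow has speed at most $2e^{2T}\varepsilon_0$ and $R$ is nonexpansive, so the local truncation error is $O(h_k^2\varepsilon_0)$. The discrete Grönwall inequality gives the first bound.

(b) By (7), some $t\in[1,1+16C_0]$ has $a(\mu(t))\le a_0/4$. Let $k$ be the first index with $t_k\ge t$, if there is one. Then $k\ge1/b$, and (a) gives
$$a_k+e_k\le\big(\tfrac14+\rho^{1/b}+Cb\big)\varepsilon_0\le\tfrac12\varepsilon_0$$
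for small $b$. Restart the argument at $k$. The error halves over blocks of bounded mass and grows by a bounded factor within any block, complete or not. This is linear convergence.

By (3), the total displacement of the center is $O(\varepsilon_0)$. So a start close to $\bar z$ keeps every restart close to $\bar z$, which proves the local version. ∎

### Proof of Theorem 5.2 (local convergence)

Near $\bar z$ the flow is linear and splits over $V^\perp$, $K$ and the modes. On $V^\perp$ it reads $\dot\mu=-\Omega\mu$ and decays by at least the factor $e^{\Delta/2-t}$. On $K$ it is constant. We show that every mode decays exponentially, uniformly over $D$.

The angle $\varphi$ in (9) need not be monotone, so we replace it. Define $\Psi(\theta,D)$ by
$$\partial_D\Psi=\tfrac12\sin\alpha\cos(2\Psi-\alpha),\qquad\Psi(\theta,0)=\theta .$$
For each $D$, this is an increasing diffeomorphism in $\theta$ with $\Psi(\theta+\pi,D)=\Psi(\theta,D)+\pi$. Define $\theta(t)$ by $\varphi=\Psi(\theta,D)$. By (9), $\Psi_\theta\,\dot\theta=\sin\alpha\cos\alpha$. Thus $\dot\theta$ is bounded below by a positive constant, and $\varphi-\theta$ is bounded.

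The function $S(\theta,D)=\frac12\int_0^D\sin2\Psi(\theta,D')\,dD'$ is bounded for $|D|\le\Delta/2$, and
$$\tfrac12\sin2\varphi\;\dot D=\dot S-S_\theta\,\dot\theta .$$
Let $(\cdot)_\pm$ denote positive and negative parts. For $|D|\le\Delta/2$,
$$-S_\theta\le g(\theta):=\int_0^{\Delta/2}(\cos2\Psi)_-\Psi_\theta\,dD'+\int_{-\Delta/2}^0(\cos2\Psi)_+\Psi_\theta\,dD' .$$
The function $g$ has period $\pi$. For each fixed $D'$, substitute $\psi=\Psi(\theta,D')$ and use $\int_0^\pi(\cos2\psi)_\pm\,d\psi=1$. This gives $\int_0^\pi g=\Delta$. Integrating (9) now yields
$$\log|R(t)|\le\log|R(0)|+C-\nu\,(1-\Delta/\pi)\,\big(\theta(t)-\theta(0)\big).$$

On a mode, $|R|=\sin\alpha\,|u+iv|$, so the mode decays exponentially. Flows starting near $\bar z$ therefore stay in the linear region. By Lemma 3.1(c) they satisfy (7), and Lemma 5.1(b) applies. ∎

### Proof of Proposition 5.3 (global flow estimate)

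Assume $\tau\ge1$ and that $Z$ is not a single point. Constants $C$ depend only on the game and $\Delta$. Along the flow put $z=J(\mu)$ and $r=\tau R(\mu)=F(z)+n$. These are Lipschitz functions of time, and almost everywhere
$$\tau\dot z=-\Omega r-\dot r,\qquad\|\dot z\|\le\|\dot\mu\|\le2\|r\|/\tau. \tag{12}$$
By Lemma 4.1, for every $z'\in Z^\star$,
$$\tau^2\frac d{dt}\Big[\tfrac12\|\mu-z'\|^2+D\Phi\Big]=-\|r\|^2-D\big(\omega_x\|r_x\|^2-\omega_y\|r_y\|^2\big)-\tau(\omega_x\sigma_x+\omega_y\sigma_y). \tag{13}$$

Let $z^\star$ be the equilibrium nearest to $\mu(0)$, at distance $a_0$. For a horizon $T$, put
$$\mathcal I=\int_0^T\|r\|^2dt,\qquad M=\max_{[0,T]}\|\mu-z^\star\|,\qquad \Xi=\mathcal I+\tau^2M^2+\tau^3a_0^2 .$$
We write $o(\Xi)$ for a quantity bounded by $\epsilon(\tau)\,\Xi$, where $\epsilon(\tau)\to0$ uniformly over flows and horizons. We write $f\approx g$ if $\int_0^T(f-g)\,dt=o(\Xi)$.

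Let $w$ be the component of $z-\bar z$ orthogonal to $K$. Lemma 3.1(c) and the error bound give
$$\|w\|\le\operatorname{dist}(z,Z^\star)\le\min\{\gamma\|r\|,M\}.$$

*Step 1: the residual varies slowly.* Fix a face of $Z$, and consider the times at which $z$ lies in its relative interior. At almost all of them, $\dot z$ is parallel to the face, while $n$ and $\dot n$ are orthogonal to it. Let $\Lambda$ be the projector onto the orthogonal complement of the face. It is block diagonal, so it commutes with $\Omega$.

By (12), $\Lambda\dot r=-\Omega\Lambda r$. Also $(I-\Lambda)\dot r=(I-\Lambda)F\dot z=O(\|r\|/\tau)$. Since $\Omega^2\preceq2\Omega$, we get
$$\frac d{dt}\|r\|^2\le-\|\dot r\|^2+C\|r\|^2/\tau .$$
Integrating, and using $\|r(0)\|\le\tau a_0$, gives
$$\max_{[0,T]}\|r\|^2+\int_0^T\|\dot r\|^2dt\le C\,\Xi/\tau. \tag{14}$$
In particular, boundary terms of size $\|r\|^2$, $\tau\|r\|M$ or $\tau M^2$ are $o(\Xi)$.

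*Step 2: the weights $\omega_x,\omega_y$ can be dropped.* Let $\phi(r,w)$ be locally Lipschitz, positively homogeneous of degree two, and determined by the game. Then $|\phi|\le C\|r\|^2$ and $|\dot\phi|\le C\|r\|(\|\dot r\|+\|r\|/\tau)$. Integration by parts, Cauchy–Schwarz and (14) give
$$\dot D\,\phi\approx0,\qquad D\dot D\,\phi\approx0 .$$
In particular, $\omega_x\phi\approx\phi\approx\omega_y\phi$.

*Step 3: the slacks are small.* Apply (13) with $z'=z^\star+\vartheta(\bar z-z^\star)$, where $\vartheta=M/\operatorname{diam}Z\le1$. We have $\|\mu-z'\|\le2M$ and $|\Phi|\le M^2/2$. Hence
$$\int_0^T(\omega_x\sigma_x+\omega_y\sigma_y)\,dt\le C\,\Xi/\tau .$$
The slacks are affine and nonnegative on $Z^\star$, so they are at least $\vartheta$ times their values at $\bar z$. By Lemma 3.1(a),
$$\sigma_x\ge c_0\vartheta\,(\|Pn_x\|+\|Qw_y\|),\qquad\sigma_y\ge c_0\vartheta\,(\|Pn_y\|+\|Qw_x\|).$$
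Now $\|w\|\le M$, and $Pn=Pr-F_0w-PFQw$ is linear in $(r,w)$. Step 2 therefore gives $\|w\|(\|Pn\|+\|Qw\|)\approx0$. Consequently
$$\|Qw\|^2\approx0,\qquad\langle r,F_0w\rangle\approx\|F_0w\|^2. \tag{15}$$

*Step 4: the residual is nearly linear.* By (12) and $\langle n,\dot z\rangle=0$,
$$\langle r,\Omega r\rangle+\langle r,\dot r\rangle=-\tau\langle F(z),\dot z\rangle .$$
The left side is $\approx\|r\|^2$. Put $\zeta=z-z^\star$, so that $\|\zeta\|\le M$, $Q\zeta=Qw$ and $F_0\zeta=F_0w$. Splitting $F=F_0+PFQ+QF$ gives
$$\langle F(z),\dot z\rangle=\langle F_0w,\dot z\rangle+\langle PFQw,\dot z\rangle-\langle F\dot z,Qw\rangle+\frac d{dt}\Big[\langle F(z^\star),\zeta\rangle+\langle F\zeta,Q\zeta\rangle\Big].$$

Multiply this by $\tau$ and integrate. The second and third terms are bounded by $C\|r\|\|Qw\|$, so they contribute $o(\Xi)$ by (15). Since $0\le\langle F(z^\star),\zeta\rangle\le\langle r,\zeta\rangle\le\|r\|M$, the last term contributes $o(\Xi)$ by Step 1. Using (12), (14) and Step 2, we obtain
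$$\|r\|^2\approx\langle F_0w,\Omega r+\dot r\rangle\approx\langle F_0w,r\rangle .$$
Together with (15), this gives
$$\|r-F_0w\|^2\approx0,\qquad\|r\|^2\approx\|F_0w\|^2. \tag{16}$$

*Step 5: averaging over the angle.* On one mode, let $(u,v)$ be the coordinates of $w$ and let $\theta$ be their polar angle. Define
$$f(u,v)=(u^2+v^2)\int_0^\theta\big(|\cos2\psi|-\tfrac2\pi\big)\,d\psi .$$
The integrand has mean zero. So $f$ is well defined and homogeneous of degree two, with Lipschitz gradient. Since $\tau|f|\le C\tau M^2$, we have $\tau\dot f\approx0$. On the other hand, (12), (14), Step 2 and (16) give
$$\tau\dot f\approx-\langle\nabla f,r\rangle\approx-\langle\nabla f,F_0w\rangle=\lambda\,\partial_\theta f=\lambda\Big(|u^2-v^2|-\tfrac2\pi(u^2+v^2)\Big).$$
Summing over the modes and using (16) twice yields
$$\big|\|r_x\|^2-\|r_y\|^2\big|\approx\Big|\sum\lambda^2(v^2-u^2)\Big|\le\sum\lambda^2|u^2-v^2|\approx\tfrac2\pi\|r\|^2. \tag{17}$$

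*Step 6: closing the estimate.* Integrate (13) with $z'=z^\star$ and discard the slacks. The terms $\tau^2|\Phi|\le\tau\|r\|M$ and $\tau^2a_0^2$ are $o(\Xi)$. By Step 2, (17) and $|D|\le\Delta/2$,
$$\tfrac12\tau^2\|\mu(T)-z^\star\|^2+(1-\Delta/\pi)\,\mathcal I\le o(\Xi).$$
If $\Delta<\pi$, both terms on the left are therefore $o(\Xi)$. If $F_0=0$, the same holds for every $\Delta$, because (16) already gives $\mathcal I=o(\Xi)$.

The quantity $\Xi$ is nondecreasing in $T$. Applying the estimate also at the time where $M$ is attained gives $\mathcal I+\tau^2M^2=o(\Xi)$. For large $\tau$ this is at most $\Xi/2$, so $\mathcal I\le\tau^3a_0^2$ for every $T$. Finally, $a(\mu)\le\Gamma\|r\|/\tau$ by (1), which proves (7) with $C_0=\tau\Gamma^2$. ∎

### Proof of Theorem 5.4 (the tolerance)

The step-size condition is automatic for $\tau\ge L$. Part 1 follows from Proposition 5.3 and Lemma 5.1(b).

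For part 2, fix a mode. Choose a smooth, even, $\pi$-periodic function $d$ with $|d|\le\Delta/2$ and
$$\Delta':=-\int_0^\pi d(\theta)\cos2\theta\,d\theta>\pi .$$
Such a function exists, since $-\frac\Delta2\operatorname{sign}(\cos2\theta)$ gives the value $\Delta$ and can be smoothed. Put $\theta=t\sin\alpha\cos\alpha$ and $D(t)=d(\theta)$. Then $\dot D=O(\nu)$, where $\nu=\lambda/\tau$.

Substituting $R=e^{i\theta}W$ in (8) gives
$$\frac{dW}{d\theta}=\nu\Big(-W+\tfrac i2\,d'(\theta)e^{-2i\theta}\,\overline W\Big)+O(\nu^2)|W| .$$
Integrating by parts over one period,
$$W(\pi)=W(0)+\nu\big(-\pi W(0)+\Delta'\,\overline{W(0)}\big)+O(\nu^2)|W(0)| .$$
Conjugation has eigenvalues $\pm1$. Hence the period map $\mathcal M$ of the flow has an eigenvalue of modulus $1+\nu(\Delta'-\pi)+O(\nu^2)$. This exceeds one for all large $\tau$.

Fix such a $\tau$. Divide the period into $j$ steps of length $h$, and set
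$$p_k,\ q_k=h\pm\tfrac12\big(D((k+1)h)-D(kh)\big).$$
These speeds equal $h(1+O(1/\tau))$ and have drift at most $\Delta$. Let $M_1$ be the resulting period map of (2) on pairs $(z,\mu)$ in the mode. By Lemma 5.1(a), $M_1$ converges to $(z,\mu)\mapsto(J\mathcal M\mu,\mathcal M\mu)$ as $j\to\infty$. Its spectral radius therefore exceeds one for large $j$.

Let $M_0$ be one round with $p=q=h$. It is invertible on the mode, because $I-\eta F_0$ is invertible and $h<1$. For small $h$, its spectral radius is below one by Theorem 4.3 with $\Delta=0$. Both blocks restore the lead, so every concatenation has drift at most $\Delta$. Lemma A.1 gives the nonconvergent run. Parts 1 and 2 together give the limit. ∎

## C Proofs for Section 6

### Proof of Theorem 6.1 (no coordination)

*Convergence.* Let $\bar a=\limsup a_k$, which is finite. By (3), $\limsup e_k\le b\bar a/(1-\rho-b\rho)$. Put $d_k=\operatorname{dist}(\mu_{k,x},X^\star)$. By convexity,
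$$d_{k+1}\le(1-p_k)d_k+p_k(\rho_Ja_k+\rho e_k).$$
Since $\sum p_k=\infty$, we get $\limsup d_k\le\chi\bar a$, where $\chi=\rho_J+b\rho/(1-\rho-b\rho)$. The same holds for the second player. As $Z^\star$ is a product, $\bar a\le\sqrt2\,\chi\,\bar a$. Hence $\bar a=0$, and then $e_k\to0$.

*The factor for matching pennies.* In centered and rescaled coordinates, $Z=[-1,1]^2$ and $\nu=2/\tau<1$. The resolvent $z=J(\mu)$ satisfies $\mu=z+\nu z^\perp+n$, where $z^\perp$ is a quarter-turn of $z$ and $n\in N_Z(z)$. We have $\langle n,z\rangle=\|n\|_1\ge|\langle n,z^\perp\rangle|$. Therefore $\|\mu\|^2\ge(1+\nu^2)\|z\|^2$, with equality near the origin. This gives $\rho_J=\tau/\sqrt{\tau^2+4}$, which tends to $1/\sqrt2$ as $\tau\downarrow2$.

*Failure.* Use the notation from the proof of Theorem 4.4. As $j\to\infty$,
$$T_x^j(u,v)\to(-v/\nu,\ v),\qquad T_y^j(u,v)\to(u,\ u/\nu).$$
Hence $JT_y^jT_x^j$ tends to a rank-one matrix with trace $-\nu^{-1}(sc+c^2/\nu)=-\nu^{-2}$. Its spectral radius exceeds one for large $j$, and this persists for large $m$. Apply Lemma A.1 with this block as $M_1$ and one simultaneous reset as $M_0$. ∎
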